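# Competition Versus Complementarity in Multi-Unit Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds between $k$ and $2k$ units of each of $D$ goods and serves, online, $m$ buyers with i.i.d. valuations from a known distribution. How large must $m/n$ be for the seller to obtain a $1-\varepsilon$ fraction of the optimal offline welfare with $n$ buyers? For one good, Cruz-Ossa, Perez-Salazar and Verdugo showed that $1\%$ more buyers reduce the loss of a fixed price from order $1/\sqrt k$ to $\exp(-\Theta(k))$. We study the question for combinatorial valuations, with no bound on bundle sizes.

First, at level $d$ of the MPH hierarchy and with $D$ unrestricted, the best online guarantee for $m\ge\beta n$ is exactly $\int_0^\beta \mathbf P[\mathrm{Poisson}(kt)<k]^d\,dt$. It is attained by anonymous item prices, with randomized tie-breaking, that change only when a good sells out. For $d\ge2$ there is a critical loss at which the competition complexity jumps from a constant to $\exp(\Theta(D))$.

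Second, we determine the exponent. When $\varepsilon$ is at most a small constant times $\min\{\sqrt D/k,1/\sqrt k\}$, the competition complexity is $\exp(\Theta(D/(1+k\varepsilon)))$, up to a factor polynomial in $D$, $k$ and $1/\varepsilon$. The upper bound holds for all monotone valuations, and the lower bound already holds for pairwise complementarities.

## 1 Introduction

Bulow and Klemperer [4] showed that recruiting another buyer can be worth more than optimizing an auction. The corresponding question for prophet inequalities is how many additional buyers compensate an online seller for not knowing the future. For one item and i.i.d. buyers, a factor $\Theta(\log\log(1/\varepsilon))$ is necessary and sufficient to obtain a $1-\varepsilon$ fraction of the prophet's value [2].

Cruz-Ossa, Perez-Salazar and Verdugo [7] studied $k$ units of one good. With $\beta n$ buyers and large $n$, the best single threshold guarantees exactly

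$$\mathbf E[\min\{k,\mathrm{Poisson}(\beta k)\}]/k \tag{1}$$

times the value of a prophet with $n$ buyers. The loss has order $1/\sqrt k$ at $\beta=1$, and is exponentially small in $k$ for every fixed $\beta>1$.

With several goods, a unit may be valuable only together with other units. The seller then needs the goods to run out at the same time, which a prophet can arrange in advance. Does competition still substitute for foresight, and how much of it is needed?

**Our contribution.** We work with i.i.d. buyers and the MPH hierarchy [14]. Its first level is the class XOS, its second level allows pairwise complementarities, and its level $D$ contains every monotone valuation on $D$ goods.

Theorem 1 shows that, when the number of goods is unrestricted, the optimal guarantee at level $d$ is

$$\Gamma_{d,k}(\beta)=\int_0^\beta \mathbf P[\mathrm{Poisson}(kt)<k]^d\,dt .$$

A simple item pricing attains it, and no online algorithm does better. For $d=1$ the integral equals (1), so the single-threshold formula of [7] is also the optimal online guarantee for XOS buyers. For $d\ge2$ the integral stays bounded away from one as $\beta\to\infty$, and its limit is $1/d$ when $k=1$. For $d=2$ and large $k$, an arbitrarily large constant factor of competition only reduces the loss from about $0.681/\sqrt k$ to about $0.564/\sqrt k$.

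Theorem 2 determines the cost of a smaller loss. Let $\varepsilon_0=\min\{\sqrt D/k,1/\sqrt k\}$. For every $d\ge2$ and $\varepsilon$ at most a small constant times $\varepsilon_0$, the competition complexity is

$$\exp\left(\Theta\left(\frac{D}{1+k\varepsilon}\right)\right)$$

up to a factor polynomial in $D$, $k$ and $1/\varepsilon$. The constants are absolute, so on this scale pairwise complementarities are as hard as arbitrary valuations. Once $\varepsilon$ exceeds $\varepsilon_0$ by a factor of order $\sqrt{\ln(2Dk)}$, the competition complexity is at most $2k^2$.

### 1.1 Problem Formulation

A *market* has a set of goods, a supply $k_j\in[k,2k]$ of each good $j$, and a known distribution $F$ over valuations. A valuation is a monotone function $v$ on sets of goods with $v(\emptyset)=0$. Each buyer receives a set of goods, and good $j$ goes to at most $k_j$ buyers. Welfare is the sum of the buyers' values.

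We write $\mathrm{OPT}_n$ for the expected maximum welfare with $n$ independent buyers, and assume that it is positive. An online algorithm sees the valuations one at a time and irrevocably assigns a set to each buyer on arrival. The largest expected welfare of an online algorithm with $m$ buyers is $\mathrm{DP}_m$.

A valuation is *MPH-$d$* if it is a pointwise maximum of functions $S\mapsto\sum_{R\subseteq S}w_R$, where the weights are nonnegative and supported on sets $R$ with $1\le|R|\le d$.

For $\varepsilon\in(0,1)$, the *competition complexity* $\beta_{d,k,D}(\varepsilon)$ is the infimum of all $\beta>0$ such that

$$\mathrm{DP}_m\ge(1-\varepsilon)\mathrm{OPT}_n$$

for every MPH-$d$ market with at most $D$ goods, every $n$, and every $m\ge\beta n$. We put $\beta_{d,k}(\varepsilon)=\sup_D\beta_{d,k,D}(\varepsilon)$.

We take $F$ to have finite support. This does not affect the competition complexity. An integrable distribution can be rounded to finitely many valuations of the same class with arbitrarily small expected error, and the rounding can be done online.

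### 1.2 Technical Overview of Our Results

The algorithm of Section 2 posts market-clearing prices for the goods still in stock. Its sales can be correlated across goods and over time. A submartingale argument shows that any $d$ goods nevertheless remain jointly available at least as long as they would under independent Poisson demands. In the matching hard markets, the efficient allocation depends on the identities of all the buyers, so an online algorithm effectively packs independent random sets. Table 1 gives some values of the guarantee.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $d=1$, $\beta=1$ | 0.632 | 0.729 | 0.776 |
| $d=1$, $\beta\to\infty$ | 1 | 1 | 1 |
| $d=2$, $\beta=1$ | 0.432 | 0.568 | 0.637 |
| $d=2$, $\beta\to\infty$ | 0.500 | 0.625 | 0.688 |

*Table 1: The optimal guarantee $\Gamma_{d,k}(\beta)$.*

The upper bound of Section 3 uses no linear relaxation. We define a value function on stock vectors so that, at each stock vector, only a tiny fraction of buyers would improve on it. If the prophet beats this function, a minimal part of its allocation consists entirely of buyers who improve on it at one common stock vector. Adding geometric noise to the stock lets us count these parts at a cost of $\exp(O(D/(1+k\varepsilon)))$ per buyer.

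In the lower bound, frequent buyers can almost exhaust the stock in exponentially many ways, but each way leaves an imbalance of order $k\varepsilon$ per good. Each imbalance can be repaired by its own team of $\Theta(1+k\varepsilon)$ rare buyers. With $\exp(\Theta(D))$ teams, the prophet finds a complete team even if each member appears with probability $\exp(-\Theta(D/(1+k\varepsilon)))$. An online algorithm that serves one member is unlikely to see another.

### 1.3 Related Work

Brustle et al. [2] introduced competition complexity to prophet inequalities. Later work covers non-identical distributions [3], correlations [12], random order [13], and multiple units [7]. For XOS auctions, [3] proves that $O(\log(1/\varepsilon))$ copies of the market suffice, and asks about richer combinatorial settings. These works do not treat complements.

Without extra buyers, static item prices guarantee an $\Omega(1/d)$ fraction for MPH-$d$ valuations [8, 15]. For buyers who want at most $d$ goods, $1/(d+1)$ is achievable [6], and $(1-e^{-d})/d=\Gamma_{d,1}(1)$ is achievable in the i.i.d. case [18]; see also [17]. For XOS buyers in random order, Ehsani et al. [10] obtain $1-1/e$, and Esfandiari and Hajiaghayi [11] show that this is tight even for i.i.d. buyers. Together they give the case $d=k=\beta=1$ of Theorem 1(a). Our Lemma 1 uses the idea in [11] of indexing partitions by sets of buyer labels. Chawla et al. [5] use dual prices recomputed on the remaining goods for multi-unit XOS auctions.

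Our counting argument adapts the minimal-fragment method of Park and Pham [19], which builds on Alweiss et al. [1]. That random sign vectors cannot be balanced is a classical fact of discrepancy theory; see [20]. Section 3.4 uses the online balancing theorem of Kulkarni, Reis and Rothvoss [16] together with repeated halving, as in [9].

## 2 Competition Complexity Characterization

Let $\tau_1,\dots,\tau_d$ be independent, each an average of $k$ independent exponential variables of mean one. Since $\mathbf P[\tau_j>t]=\mathbf P[\mathrm{Poisson}(kt)<k]$,

$$\Gamma_{d,k}(\beta)=\mathbf E[\min\{\beta,\tau_1,\dots,\tau_d\}].$$

This function is continuous and strictly increasing in $\beta$. Define the *critical loss*

$$\varepsilon^*_{d,k}=1-\mathbf E[\min\{\tau_1,\dots,\tau_d\}],$$

which is zero for $d=1$ and positive for $d\ge2$.

**Theorem 1.** *Let $d,k\ge1$.*

*(a) For every $\beta>0$, the infimum of $\mathrm{DP}_m/\mathrm{OPT}_n$ over all MPH-$d$ markets with any number of goods, all $n$, and all $m\ge\beta n$ equals $\Gamma_{d,k}(\beta)$.*

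*(b) If $\varepsilon^*_{d,k}<\varepsilon<1$, then $\beta_{d,k}(\varepsilon)$ is the unique solution of $\Gamma_{d,k}(\beta)=1-\varepsilon$. If $0<\varepsilon\le\varepsilon^*_{d,k}$, then $\beta_{d,k}(\varepsilon)=\infty$.*

*(c) If $0<\varepsilon<\varepsilon^*_{d,k}$, then $\beta_{d,k,D}(\varepsilon)=\exp(\Theta(D))$ as $D\to\infty$, with constants depending on $d,k,\varepsilon$.*

For fixed $d$ and $k\to\infty$, the central limit theorem gives

$$\sqrt k\,\varepsilon^*_{d,k}\to\mathbf E\max_jZ_j,\qquad \sqrt k\,(1-\Gamma_{d,k}(1))\to\mathbf E\max\{0,Z_1,\dots,Z_d\},$$

where the $Z_j$ are independent standard normals. For $d=2$ these are the constants quoted in the introduction.

**The prices.** For a set $A$ of goods, consider the finite linear program that chooses, for each valuation $v$, a distribution over bundles $S\subseteq A$:

$$\max\ \mathbf E[v(S)]\quad\text{subject to}\quad \mathbf P[j\in S]\le k_j/n\quad\text{for all }j\in A. \tag{2}$$

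Let $p^A\ge0$ be optimal dual variables for these constraints. By complementary slackness, an optimal solution uses only bundles that maximize $v(S)-\sum_{j\in S}p^A_j$. While $A$ is the set of goods in stock, our algorithm posts $p^A$ and breaks ties according to that solution. The prices do not depend on $m$ or $d$. For one good with supply $k\le n$, this is the threshold at quantile $k/n$ used in [7].

**Proposition 1.** *In every MPH-$d$ market, these prices obtain expected welfare at least $\Gamma_{d,k}(m/n)\,\mathrm{OPT}_n$ from $m$ buyers.*

The next lemma provides the hard markets.

**Lemma 1.** *Fix $d$, integers $n>k$ and $T\ge1$, and $\zeta\in(0,1)$. Put $b_i=\mathbf P[\mathrm{Binom}(i-1,k/n)<k]$. There is $\kappa>0$ such that, for all large $D$, some MPH-$d$ market with $D$ goods of supply $k$ has $\mathrm{OPT}_n\ge n-\zeta$ and*

$$\mathrm{DP}_m\le\sum_{i=1}^Tb_i^d+2^d\zeta+\mathbf 1_{\{m>T\}}\,n\,(n/T)^{d-1}\qquad\text{for all }m\le e^{\kappa D}.$$

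*Proof of Theorem 1.* The Poisson limit theorem and bounded convergence give, for each fixed $B>0$,

$$\frac1n\sum_{i=1}^{\lceil Bn\rceil}b_i^d\longrightarrow\Gamma_{d,k}(B)\qquad(n\to\infty). \tag{3}$$

Proposition 1 shows that the infimum in (a) is at least $\Gamma_{d,k}(\beta)$. Lemma 1 with $T=m=\lceil\beta n\rceil$, together with (3), gives the reverse inequality. Part (b) follows from (a) and strict monotonicity.

In (c) we have $d\ge2$. Choose $B$ with $B^{1-d}<\varepsilon^*_{d,k}-\varepsilon$, so that $\Gamma_{d,k}(B)+B^{1-d}<1-\varepsilon$. Fix a large $n$ and apply Lemma 1 with $T=\lceil Bn\rceil$ and $\zeta=1/2$. By (3), $\mathrm{DP}_m<(1-\varepsilon)\mathrm{OPT}_n$ for all $m\le e^{\kappa D}$. The upper bound in (c) is Proposition 2 in Section 3. ∎

### 2.1 Proof of Proposition 1

Pick one of the prophet's $n$ buyers uniformly at random. Let $v$ be her valuation and $S^*$ her bundle. Then $v\sim F$ and $\mathbf P[j\in S^*]\le k_j/n$. Let $w$ be weights attaining $v(S^*)$ in the MPH representation of $v$, and put

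$$\omega_R=n\,\mathbf E[w_R\mathbf 1_{\{R\subseteq S^*\}}].$$

Then $\sum_R\omega_R=\mathrm{OPT}_n$. The bundle $S^*\cap A$ is feasible for (2), so the value of (2) is at least $\frac1n\sum_{R\subseteq A}\omega_R$.

Let $\pi_i(R)$ be the probability that all goods of $R$ are in stock after $i$ buyers. The algorithm's expected welfare is at least $\sum_R\omega_R\cdot\frac1n\sum_{i=0}^{m-1}\pi_i(R)$. It therefore suffices to prove, for $1\le|R|\le d$, that

$$\frac1n\sum_{i=0}^{m-1}\pi_i(R)\ge\Gamma_{d,k}(m/n). \tag{4}$$

For the analysis, let an unending sequence of buyers arrive as a Poisson process of rate $n$, and let $X(t)$ be the stock vector at time $t$. Fix $s>0$ and define, for $t\le s$,

$$\varphi(t,x)=\prod_{j\in R}\mathbf P[\mathrm{Poisson}(k_j(s-t))<x_j].$$

Once a good of $R$ sells out, $\varphi$ stays at zero. Before that,

$$\partial_t\varphi(t,x)=\sum_{j\in R}k_j\big(\varphi(t,x)-\varphi(t,x-\mathbf 1_{\{j\}})\big).$$

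The inequality $1-\prod_j(1-\delta_j)\le\sum_j\delta_j$ for $\delta_j\in[0,1]$ gives

$$\varphi(t,x)-\varphi(t,x-\mathbf 1_S)\le\sum_{j\in S\cap R}\big(\varphi(t,x)-\varphi(t,x-\mathbf 1_{\{j\}})\big).$$

In every state, good $j$ sells at rate at most $k_j$. Hence $\varphi(t,X(t))$ has nonnegative drift. Comparing times $0$ and $s$,

$$\mathbf P[R\text{ is in stock at time }s]\ge\prod_{j\in R}\mathbf P[\mathrm{Poisson}(k_js)<k_j]. \tag{5}$$

Integrate (5) over $s\in[0,m/n]$. The left side becomes

$$\frac1n\sum_{i\ge0}\pi_i(R)\,\mathbf P[\mathrm{Poisson}(m)>i].$$

The weights $\mathbf P[\mathrm{Poisson}(m)>i]$ lie in $[0,1]$ and sum to $m$, and $\pi_i(R)$ is non-increasing in $i$. So this expression is at most the left side of (4).

The right side becomes $\mathbf E[\min\{m/n,\min_{j\in R}\bar\tau_j\}]$, where the $\bar\tau_j$ are independent averages of $k_j$ exponentials. Given $\bar\tau_j$, the average of the first $k$ of these exponentials has conditional mean $\bar\tau_j$. The minimum is concave and $|R|\le d$, so Jensen's inequality bounds this expectation below by $\Gamma_{d,k}(m/n)$. ∎

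### 2.2 Proof of Lemma 1

Put $q=k/n$ and $K=\lfloor\exp(\zeta^2D/(n^3T))\rfloor$. For every $n$-element set $\sigma\subseteq[K]$ and every good $j$, independently assign $j$ to a uniformly random $k$-element subset of $\sigma$. For $\ell\in\sigma$, let $P(\sigma,\ell)$ be the set of goods assigned to $\ell$.

Take $t\le T$ pairs $(\sigma_i,\ell_i)$ with distinct sets $\sigma_i$. The number of sets $P(\sigma_i,\ell_i)$ that contain a given good is $\mathrm{Binom}(t,q)$, independently across goods. Also $\mathbf E\min\{k,\mathrm{Binom}(t,q)\}=q\sum_{i\le t}b_i$. By Hoeffding's inequality, the bound

$$\sum_{j=1}^D\min\big\{k,\,|\{i:j\in P(\sigma_i,\ell_i)\}|\big\}\le qD\Big(\zeta+\sum_{i\le t}b_i\Big) \tag{6}$$

fails with probability at most $\exp(-2\zeta^2D/n^2)$. There are at most $TK^{nT}\le T\exp(\zeta^2D/n^2)$ choices of pairs. For large $D$, we can therefore fix assignments for which (6) always holds.

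Each buyer draws a uniform label $\ell\in[K]$ and has valuation

$$v_\ell(S)=\max_{\sigma\ni\ell}\left(\frac{|S\cap P(\sigma,\ell)|}{qD}\right)^d .$$

Expanding the power shows that $v_\ell$ is MPH-$d$.

With probability at least $1-n^2/K$, the prophet's labels are distinct and form a set $\sigma$. It can then give $P(\sigma,\ell)$ to the buyer with label $\ell$. These sets have average size $qD$, so the welfare is at least $n$ by convexity. Thus $\mathrm{OPT}_n\ge n-\zeta$ for large $D$.

Now consider an online algorithm with $m\le K^{1/3}$ buyers. When buyer $i$ receives her bundle, fix a set $\sigma_i$ attaining her value, and write that value as $a_i^d$. Since there are $kD$ units, $\sum_ia_i\le n$, and the welfare is at most $n^d$.

The probability that some buyer's label lies in the set $\sigma_i$ of an earlier buyer is at most $m^2n/K$. For large $D$, this event contributes at most $\zeta$ to the expected welfare. Outside it, the sets $\sigma_i$ are distinct. Sort the $a_i$ in non-increasing order, padding with zeros if needed. By (6),

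$$\sum_{i\le t}a_i\le\zeta+\sum_{i\le t}b_i\qquad(t\le T).$$

So $(a_1,\dots,a_T)$ is weakly majorized by $(1+\zeta,b_2,\dots,b_T)$. As $x^d$ is increasing and convex,

$$\sum_{i\le T}a_i^d\le\sum_{i\le T}b_i^d+(2^d-1)\zeta.$$

Finally, $a_i\le n/T$ for $i>T$, so the remaining buyers contribute at most $n(n/T)^{d-1}$. ∎

## 3 Tight Bounds in the Exponential Regime

We now let $D$, $k$ and $\varepsilon$ vary together.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $D,k\ge1$, $\varepsilon\in(0,1)$, and $\varepsilon_0=\min\{\sqrt D/k,1/\sqrt k\}$.*

*(a) If $\varepsilon\le c\,\varepsilon_0$, then*

$$c\exp\left(\frac{cD}{1+k\varepsilon}\right)\le\beta_{d,k,D}(\varepsilon)\le\frac{600Dk}{\varepsilon^2}\exp\left(\frac{28D}{1+k\varepsilon}\right).$$

*(b) If $\varepsilon\ge C\varepsilon_0\sqrt{\ln(2Dk)}$, then $\beta_{d,k,D}(\varepsilon)\le2k^2$. If also $D\ge k$, then $\beta_{d,k,D}(\varepsilon)\le1$.*

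For example, take $D=k$ large. A loss of order $\sqrt{\ln k/k}$ needs no extra buyers. A loss of $c/\sqrt k$ needs a factor $\exp(\Theta(\sqrt k))$, and a loss of $1/k$ needs a factor $\exp(\Theta(k))$.

Section 3.1 proves the upper bound in (a), Sections 3.2 and 3.3 prove the lower bound, and Section 3.4 proves (b).

### 3.1 The Upper Bound

The following statement holds for every $\varepsilon\in(0,1)$ and all monotone valuations. Since $U\le2Dk$, it gives the upper bounds in Theorems 1(c) and 2(a).

**Proposition 2.** *Consider a market with $D$ goods and $U=\sum_jk_j$ units. Then $\mathrm{DP}_m\ge(1-\varepsilon)\mathrm{OPT}_n$ whenever*

$$\frac mn\ge\frac{300U}{\varepsilon^2}\exp\left(\frac{28D}{1+k\varepsilon}\right).$$

*Proof.* Put $z=\mathrm{OPT}_n$ and

$$\eta=\frac\varepsilon7,\qquad H=\frac{2z}k,\qquad L=1+k\eta,\qquad a=e^{1+3D/L},\qquad\rho=\frac{\eta\,e^{-D/L}}{2na}.$$

The hypothesis implies $m\ge U/(\rho\eta)$ and $m\ge2n/\eta$.

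*Step 1: large values.* Let $V$ be a buyer's value for the set of all goods. Suppose that $n\,\mathbf E[V\mathbf 1_{\{V>H\}}]\ge\eta z$. Give one unit of every good to each of the first $k$ buyers with $V>H$. Throwing successes into $k$ random bins shows that

$$\mathbf E\min\{k,\mathrm{Binom}(m,q)\}\ge k(1-e^{-mq/k})\ge(1-1/e)\min\{k,mq\}.$$

So this algorithm earns at least

$$(1-1/e)\min\{kH,\ m\,\mathbf E[V\mathbf 1_{\{V>H\}}]\}\ge z.$$

We may therefore assume that buyers with $V>H$ contribute at most $\eta z$ to the prophet.

*Step 2: a value function.* Define $f:\mathbb N^D\to\mathbb R_+$ by $f(0)=0$ and, recursively for $W\ne0$,

$$G_W(v)=\max_{S\ne\emptyset,\ \mathbf 1_S\le W}\big\{v(S)+f(W-\mathbf 1_S)\big\},\qquad f(W)=\max\{x:\mathbf P[G_W(v)\ge x]\ge\rho\}.$$

Say that a buyer *improves on $W$* if $G_W(v)>f(W)$. Nobody improves on $0$. For each fixed $W$, a random buyer improves on $W$ with probability at most $\rho$.

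Consider the policy that, with stock $W\ne0$, waits for a buyer with $G_W(v)\ge f(W)$ and gives her a maximizing bundle. The collected welfare plus the current value of $f$ never decreases. The stock is exhausted after at most $U/\rho$ buyers in expectation. By Markov's inequality,

$$\mathrm{DP}_m\ge(1-\eta)f(W)\qquad\text{for every }W\le(k_1,\dots,k_D). \tag{7}$$

It remains to find such a $W$ with $f(W)\ge(1-6\eta)z$.

*Step 3: a random stock vector.* Draw $n$ buyers and an optimal allocation $(S_i)$. Discard the buyers with $V>H$ or $S_i=\emptyset$, and then discard each remaining buyer independently with probability $\eta$. Let $M$ be the set that is left. For $I\subseteq M$, write

$$w(I)=\sum_{i\in I}v_i(S_i),\qquad x(I)=\sum_{i\in I}\mathbf 1_{S_i}.$$

Then $\mathbf E\,w(M)\ge(1-2\eta)z$. The slack $s_j=k_j-x(M)_j$ stochastically dominates $\mathrm{Binom}(k,\eta)$, so

$$\mathbf E\frac1{s_j+1}\le\min\Big\{1,\frac1{k\eta}\Big\}\le\frac2L.$$

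Let $\mu(y)=\prod_j(1-e^{-1/L})e^{-y_j/L}$, a probability distribution on $\mathbb N^D$. Given everything drawn so far, draw $Y$ from $\mu$ conditioned on $Y\le s$. Thus $Y=y$ has conditional probability $\Lambda\mu(y)\mathbf 1_{\{y\le s\}}$, where

$$1\le\Lambda=\prod_j\frac1{1-e^{-(s_j+1)/L}}\le\prod_j\Big(1+\frac L{s_j+1}\Big).$$

By Jensen's inequality, $\mathbf E\ln\Lambda\le D\ln3$. The vector $Y+x(M)$ never exceeds the supplies.

*Step 4: a minimal fragment.* Let $T$ be an inclusion-minimal maximizer of $w(I)-f(Y+x(I))$ over $I\subseteq M$. Since $f\ge0$,

$$w(M)-f(Y+x(M))\le w(T)\le H|T|. \tag{8}$$

Put $W=Y+x(T)$. Removing any $i\in T$ strictly lowers the objective, which means that

$$v_i(S_i)+f(W-\mathbf 1_{S_i})>f(W).$$

So every buyer in $T$ improves on $W$.

We now sum over the possible values $I$ of $T$ and $y$ of $Y$, and substitute $W=y+x(I)$. Each bundle has at most $D$ goods, so $\mu(y)\le e^{D|I|/L}\mu(W)$. After this substitution the bound no longer refers to the prophet's allocation:

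$$\begin{aligned}
\mathbf E\big[\Lambda^{-1}a^{|T|}\mathbf 1_{\{T\ne\emptyset\}}\big]
&\le\sum_{\emptyset\ne I\subseteq[n]}(ae^{D/L})^{|I|}\sum_W\mu(W)\,\mathbf P[\text{all }i\in I\text{ improve on }W]\\
&\le(1+ae^{D/L}\rho)^n-1\le e^{\eta/2}-1\le\eta .
\end{aligned}\tag{9}$$

The second line uses the independence of the buyers for fixed $I$ and $W$.

If $k\eta\ge1$, we use the pointwise inequality

$$|T|\ln a\le\ln\Lambda+\Lambda^{-1}a^{|T|}\mathbf 1_{\{T\ne\emptyset\}}.$$

With (9), it gives $\mathbf E|T|\le(D\ln3+\eta)/\ln a\le L\le2k\eta$.

If $k\eta<1$, then $L<2$, so $\Lambda\le3^D$ and $a\ge e\Lambda$. Hence $|T|\le\Lambda^{-1}a^{|T|}\mathbf 1_{\{T\ne\emptyset\}}$, and $\mathbf E|T|\le\eta$.

In both cases $H\,\mathbf E|T|\le4\eta z$. By (8), $\mathbf Ef(Y+x(M))\ge(1-6\eta)z$. Then (7) gives $\mathrm{DP}_m\ge(1-7\eta)z$. ∎

### 3.2 The Lower Bound

Fix $\alpha=2^{-19}$ and $\xi=\alpha^2/32$. For $x\in\mathbb R^J$, write $\|x\|=\frac1J\sum_j|x_j|$. The construction rests on the following lemma, proved in Section 3.3.

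**Lemma 2.** *There are constants $h_0,C_0$ such that the following holds for all integers $h\ge h_0$ and $J\ge C_0h$. Put $r=\lceil512\sqrt h\rceil$, $N=2h-r$ and $K=\lfloor\exp(\xi^2J/8)\rfloor$. There exist*

- *a finite list of* base vectors *in $\{-1,1\}^J$,*
- *$K$* plans *$\theta$, each consisting of $N$ distinct entries of the list, with sum $s_\theta$, and*
- *for each plan,* corrector vectors *$u_{\theta,1},\dots,u_{\theta,r}\in\{-1,1\}^J$,*

*with these properties:*

*(a) Every sum of between $h$ and $3h$ base vectors, repetitions allowed, has norm at least $\sqrt h/16$.*

*(b) Correctors of different plans have inner product at most $2\xi J$.*

*(c) The average over plans of $\|s_\theta+\sum_tu_{\theta,t}\|$ is at most $\sqrt h/512$.*

We take $h_0$ to be an integer, and enlarge it when an estimate below needs $h$ to be large.

**The market.** There is a *token* good with supply $k$. There are also $2J$ *ordinary* goods $(j,\pm1)$, $j\in[J]$, each with supply $k+h$. For a sign vector $u$, let $P(u)=\{(j,u_j):j\in[J]\}$. The buyer types are as follows.

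- For each base vector $u$, a *base buyer* has $v(S)=(|S\cap P(u)|/J)^2$.
- For each corrector vector $u$, a *corrector* has $v(S)=(1-\alpha)(|S\cap P(u)|/J)^2$.
- A *filler* has value $2/J$ per ordinary good if she holds the token, and value zero otherwise.

All these valuations are MPH-2. Put $p=4K^{-1/r}$, which is at most one for large $h$. Each corrector type has probability $p/n$, and the other types share the remaining probability equally. We let $n$ be large with all other parameters fixed.

**The prophet.** As $n\to\infty$, with probability tending to one the prophet sees $k$ fillers and every base type. The counts of the corrector types converge to independent $\mathrm{Poisson}(p)$ variables. In this limit, all correctors of a given plan appear with probability

$$(1-e^{-p})^r\ge(p/2)^r=2^r/K.$$

So some plan is complete except with probability at most $\exp(-2^r)$. Choose a complete plan $\theta$ uniformly. By symmetry, it is uniform among all plans.

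Give one unit of every good to each of $k$ fillers, for welfare $4k$. The $N+r=2h$ buyers of plan $\theta$ demand $h\pm x_j/2$ units of good $(j,\pm1)$, where $x=s_\theta+\sum_tu_{\theta,t}$. Withholding one unit costs at most $2/J$. These buyers therefore contribute at least $2h-\alpha r-\|x\|$. By Lemma 2(c) and $\alpha r\le\sqrt h/512$, for large $h$ and $n$,

$$\mathrm{OPT}_n\ge4k+2h-\sqrt h/200. \tag{10}$$

**Removing the fillers.** Given any allocation, let the non-filler buyers keep only the first $h$ units of each ordinary good that they received. Call the result the *trimmed allocation*. Trimming can be done online.

Suppose that $y\ge0$ units of a good are removed. This costs at most $2y/J$, while the fillers derive at most $2(k-y)/J$ from that good. Hence the original welfare is at most $4k$ plus the trimmed welfare.

In the trimmed allocation, let $u_i$ be the vector of buyer $i$. We may assume that her bundle lies in $P(u_i)$, and we write its size as $a_iJ$. The trimmed welfare is $2h-\Delta$, where

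$$\Delta=\Big(2h-\sum_ia_i\Big)+\sum_ia_i(1-a_i)+\alpha\sum_{i\text{ corrector}}a_i^2. \tag{11}$$

All three terms are nonnegative. In particular, $\mathrm{OPT}_n\le4k+2h$.

**Lemma 3.** *Let $I=\{i:a_i\ge1/2\}$. If the correctors in $I$ belong to distinct plans, then $\Delta\ge\sqrt h/64$.*

*Proof.* For an ordinary good $g$, let $\ell_g$ count the buyers $i\in I$ with $g\in P(u_i)$. Comparing $\ell_g$ with the number of units allocated, and using (11),

$$\frac1J\sum_g|\ell_g-h|\le\sum_{i\in I}(1-a_i)+\sum_{i\notin I}a_i+\Big(2h-\sum_ia_i\Big)\le2\Delta .$$

The two counts in coordinate $j$ have sum $|I|$ and difference $\sum_{i\in I}u_{ij}$. Therefore

$$\big||I|-2h\big|\le2\Delta,\qquad\Big\|\sum_{i\in I}u_i\Big\|\le2\Delta .$$

By (11), the number $t$ of correctors in $I$ is at most $4\Delta/\alpha$. By Lemma 2(b) and Cauchy–Schwarz, their sum has norm at most

$$\sqrt{t+2\xi t^2}\le\sqrt t+\alpha t/4\le\sqrt t+\Delta .$$

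Suppose that $\Delta<\sqrt h/64$. For large $h$, the set $I$ then contains between $h$ and $3h$ base buyers. Lemma 2(a) gives

$$\sqrt h/16\le3\Delta+\sqrt t\le3\sqrt h/64+O(h^{1/4}),$$

which is false for large $h$. ∎

**The online algorithm.** At most $4h$ buyers enter $I$, and membership is decided on arrival. Each time a corrector enters $I$, the conditional probability that a corrector of the same plan arrives later is at most $mrp/n$. Suppose that

$$\frac mn\le\frac{K^{1/r}}{128hr}. \tag{12}$$

Then the hypothesis of Lemma 3 fails with probability at most $4h\cdot mrp/n\le1/8$. Consequently,

$$\mathrm{DP}_m\le4k+2h-\sqrt h/80. \tag{13}$$

*Proof of the lower bound in Theorem 2(a).* A single good that buyers want with vanishing probability shows that $\beta_{d,k,D}(\varepsilon)\ge1-\varepsilon$. By making $c$ small, we may thus assume that $D$ exceeds any fixed constant. Set

$$h=\max\{h_0,\lceil(1000k\varepsilon)^2\rceil\},\qquad J=\Big\lfloor\frac{D-1}{2h_0+2}\Big\rfloor .$$

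For small $c$, the assumption $\varepsilon\le c\,\varepsilon_0$ gives $J\ge C_0h$, $h\le\max\{h_0,k\}$ and $\varepsilon\sqrt h\le1/1000$.

If $k+h>2k$, split each ordinary good into at most $h_0+1$ interchangeable goods with supplies in $[k,2k]$. This changes neither $\mathrm{OPT}_n$ nor $\mathrm{DP}_m$. The valuations remain MPH-2, by taking a maximum over the choice of one representative of each original good. The resulting market has at most $D$ goods.

Under (12), inequalities (10) and (13) give

$$\mathrm{OPT}_n-\mathrm{DP}_m\ge0.0075\sqrt h>0.006\sqrt h\ge\varepsilon(4k+2h)\ge\varepsilon\,\mathrm{OPT}_n .$$

Letting $n\to\infty$, we obtain $\beta_{d,k,D}(\varepsilon)\ge K^{1/r}/(128hr)$. The logarithm of this bound is $\Omega(D/\sqrt h)-O(\ln h)$. Since $h\le D$ and $\sqrt h=O(1+k\varepsilon)$, it is $\Omega(D/(1+k\varepsilon))$ for large $D$. ∎

### 3.3 Proof of Lemma 2

For large $h$ we have $r\le h\le N\le2h$. Put $q=\lfloor\exp(J/(1000h))\rfloor$. The base vectors are independent uniform sign vectors $b_{i,l}$, for $i\in[N]$ and $l\in[q]$. A word $\theta\in[q]^N$ selects the vectors $b_{i,\theta_i}$.

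At most $2^Nq^{(1-\xi)N}$ words agree with a given word in more than $\xi N$ positions. A greedy choice thus yields at least $(q^\xi/2)^N$ words that pairwise agree in at most $\xi N$ positions. For large $C_0$, this number is at least $\exp(\xi J/2000)\ge K$. Take $K$ of these words as the plans.

Let $\operatorname{clip}(x)$ be the point of $[-r,r]$ nearest to $x$. Independently for every plan $\theta$ and coordinate $j$, choose the signs $u_{\theta,1,j},\dots,u_{\theta,r,j}$ uniformly subject to having sum $-\operatorname{clip}(s_{\theta,j})$. This is possible because $N$ and $r$ have the same parity. The whole construction is independent across coordinates.

*Property (a).* Fix a multiset of between $h$ and $3h$ base indices. Each coordinate of its sum has variance $\sigma^2\ge h$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt h/2$ with probability at least $3/16$.

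By Hoeffding's inequality, this happens in at least $J/8$ coordinates, except with probability $e^{-J/128}$. In that case the norm is at least $\sqrt h/16$. For large $C_0$, the number of multisets is at most

$$\binom{Nq+3h}{3h}\le(5q)^{3h}\le e^{J/256}.$$

So (a) fails with probability at most $e^{-J/256}$.

*Property (b).* Define $g(x)=\operatorname{clip}(x_1+\dots+x_N)/r$ on $\{-1,1\}^N$. Given the base vectors, correctors of different plans are independent. A corrector's $j$-th coordinate has conditional mean $-g$, evaluated at the $j$-th coordinates of its plan.

Suppose that two plans agree on the set $A$ of positions. Expanding $g$ in the Fourier basis, the expected product of the $j$-th coordinates of their correctors is $\sum_{S\subseteq A}\hat g(S)^2$. The function $g$ is odd, symmetric and bounded by one. So $\hat g(\emptyset)=0$, the coefficient $\hat g(S)$ depends only on $|S|$, and $\sum_S\hat g(S)^2\le1$.

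At most a fraction $|A|/N\le\xi$ of the sets of any given positive size lie in $A$. The expected product is therefore at most $\xi$. By Hoeffding's inequality and a union bound, (b) fails with probability at most

$$(Kr)^2e^{-\xi^2J/2}\le J^2e^{-\xi^2J/4}.$$

*Property (c).* Coordinate $j$ of $s_\theta+\sum_tu_{\theta,t}$ has absolute value $(|s_{\theta,j}|-r)_+\le s_{\theta,j}^2/(4r)$. Its expectation is at most $N/(4r)\le\sqrt h/1024$. By Markov's inequality, (c) fails with probability at most $1/2$.

For large $J$, the three failure probabilities sum to less than one. ∎

### 3.4 Proof of Theorem 2(b)

Suppose first that $D\ge k$. For $\lambda\ge0$,

$$\mathbf Ee^{\lambda(1-\tau_j)}=e^\lambda(1+\lambda/k)^{-k}\le e^{\lambda^2/(2k)}.$$

The usual bound on a maximum of subgaussian variables gives $1-\Gamma_{D,k}(1)\le\sqrt{2\ln(D+1)/k}$. Every valuation is MPH-$D$, so Proposition 1 with $m=n$ proves the claim.

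Now suppose that $D<k$. We use the following theorem of Kulkarni, Reis and Rothvoss [16]. For every $m$, there is a randomized online algorithm that assigns signs to any fixed sequence of $m$ vectors of Euclidean norm at most one, such that the signed sum $Z$ satisfies $\mathbf E\exp(\langle Z,y\rangle^2/100)\le2$ for every unit vector $y$.

Put $\eta=\varepsilon/3$, so that $\eta k\ge(C/3)\sqrt{D\ln(2Dk)}$. Let $B=2^b\in[k^2,2k^2)$ and $m=Bn$. For each buyer, independently draw a tentative bundle from the conditional law of $S^*$ given her valuation, with $S^*$ as in Section 2.1. Replace it by $\emptyset$ with probability $\eta$, and call the result $S_i$. Then

$$n\,\mathbf Ev_i(S_i)=(1-\eta)\mathrm{OPT}_n,\qquad n\,\mathbf P[j\in S_i]\le(1-\eta)k_j.$$

Pass the vectors $\mathbf 1_{S_i}/\sqrt D$ through $b$ independent copies of the signing algorithm in succession. Multiply all signs of each copy by one independent uniform sign. A buyer who receives a minus sign is eliminated and passes the zero vector to later copies. Given the tentative bundles, each buyer survives with probability exactly $1/B$. A survivor receives $S_i$ if it is in stock.

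Let $X^{(l)}$ be the total demand vector of the buyers who survive $l$ stages. Then $X^{(l)}=(X^{(l-1)}+Z^{(l)})/2$, where $Z^{(l)}$ is the signed sum of the bundles at stage $l$. The input of a stage is independent of that stage's randomness. So, given the valuations and tentative bundles, all coordinates of all $Z^{(l)}$ are at most $\eta k/2$, except with probability

$$2Db\exp\Big(-\frac{\eta^2k^2}{400D}\Big)\le\frac\eta B$$

for large $C$. Outside this exceptional event, $X^{(b)}_j\le X^{(0)}_j/B+\eta k/2$ for all $j$.

Let $\mathcal E$ be the event that $X^{(0)}_j\le(1-\eta/2)Bk_j$ for all $j$. Given any one pair $(v_i,S_i)$, Chebyshev's inequality shows that $\mathcal E$ fails with probability at most $16D/(\eta^2Bk)\le\eta$.

On $\mathcal E$, and outside the exceptional event, every survivor is served. Thus, given $(v_i,S_i)$, buyer $i$ is served with probability at least $(1-\eta)^2/B$. Summing over the buyers,

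$$\mathrm{DP}_m\ge(1-\eta)^3\mathrm{OPT}_n\ge(1-\varepsilon)\mathrm{OPT}_n.\qquad∎$$

## 4 Final Remarks

For i.i.d. buyers, the exponential benefit of competition found in [7] extends to all XOS valuations and fails at the next level of the MPH hierarchy. For fixed $d\ge2$ and $k$, item prices are worst-case optimal at every constant level of competition. Improving on their limiting guarantee by a fixed amount requires a number of buyers exponential in the number of goods.

Several questions remain. When $D$, $k$ and $\varepsilon$ vary together, Theorem 2 leaves a window of multiplicative width $O(\sqrt{\ln(2Dk)})$ in $\varepsilon$, and its polynomial factors are not optimized. The algorithms of Section 3 are not computationally efficient. Finally, our algorithmic guarantees assume identically distributed buyers, and we do not know the exact counterpart of $\Gamma_{d,k}$ in the block model or in random order.
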